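\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\boldsymbol X}
\newcommand{\bX}{\bar{\boldsymbol X}}
\newcommand{\x}{\mathbf x}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\Work}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bl}{\bar\lambda}

\begin{document}
\title{A Curvature Barrier for Higher-Order Approximation of Exit Functionals of the Stochastic Unicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling-based safe controllers estimate risk from discretized rollouts. For uniformly elliptic dynamics, refining the time step near the boundary raises the order of these estimates at almost no extra cost. This paper determines how much of that gain remains for the stochastic unicycle with smooth bounded feedback in a bounded, connected $C^4$ workspace. The answer is governed by a root $\lambda\in(1/4,1]$ of a hypergeometric function, which depends only on the largest obstacle curvature and the ratio of the noise intensities. Put $\bl=\min(\lambda,1/2)$, and consider the distance-based method with $J$ mesh scales and a propagator of strong order $J/2$. In the worst case over initial states, its exit-time error, indicator error and risk bias all have order exactly $J\bl$ in the step size $h$. From a fixed initial state its strong errors have order $J/2$, but it takes $h^{-1-(J-1)(1-2\bl)/4+o(1)}$ steps on average. The elliptic exponents thus persist exactly when the normalized curvature is at most $\kappa_c\approx1.32$. Above this value, the strong order per unit work stays below $2/(1-2\lambda)$ for every $J$, even with exact sampling. A mesh that uses the heading and is graded in time recovers the elliptic exponents, uniformly in the initial state.
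\end{abstract}

\section{INTRODUCTION}

When a wheeled vehicle skirts an obstacle, its noise acts along the boundary and not across it. Such grazing states matter to a sampling-based controller, which restarts its rollouts from the current state and estimates risk by counting those that leave the safe set.

The standard error analysis excludes these states. Euler--Maruyama (EM) has weak order $1/2$ for killed elliptic diffusions~\cite{gobet}. Gobet and Menozzi~\cite{gm04} extended this to hypoelliptic diffusions, and Bouchard, Geiss and Gobet~\cite{bgg} proved strong order $1/2$ for exit times. Both results assume a noncharacteristic boundary, meaning that the normal component of the noise never vanishes. Under uniform ellipticity, Hoel and Ragunathan (HR)~\cite{hr} choose the step from $\{h,h^2\}$ or $\{h,h^2,h^3\}$ according to the distance to the boundary. They obtain exit-time orders arbitrarily close to $1$ and $3/2$ with $O(h^{-1}\log h^{-1})$ steps.

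Modali and Tanaka~\cite{mt} recently carried the HR methods over to failure indicators, noncommutative noise and chance-constrained path integral control. Their theory is also elliptic. Their benchmark, however, is a unicycle, for which every smooth obstacle has characteristic points, and they leave it to experiment whether the gains persist there \cite[Remark~2]{mt}. We settle this question for their noncommutative unicycle (Model~A), with smooth bounded feedback in a bounded, connected $C^4$ workspace.

Our results are stated in terms of an explicit exponent $\lambda\in(1/4,1]$, which decreases with the obstacle curvature, and $\bl=\min(\lambda,1/2)$. All rates hold up to factors $h^{o(1)}$.
\begin{enumerate}
\item With $J$ mesh scales, the worst-case error over initial states has order exactly $J\bl$ (Theorem~\ref{thm:worst}). Here $J=1$ is EM and $J=2$ includes the adaptive Milstein method of~\cite{mt}. Sharply curved obstacles cost almost half of the order $J/2$, and the loss is attained by underestimating risk.

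\item From a fixed initial state, the loss appears in the number of steps, whose exponent we determine (Theorem~\ref{thm:work}). If $\lambda<1/2$, no member of the HR hierarchy reaches strong order $2/(1-2\lambda)$ per unit work.

\item For constant controls and $\lambda<1/2$, boundary shifts and bridge corrections of an It\^o--Taylor scheme cannot improve the worst-case strong order (Theorem~\ref{thm:info}). A different mesh can. It attains order $J/2$ with $h^{-1+o(1)}$ steps, uniformly in the initial state (Theorem~\ref{thm:repair}).
\end{enumerate}

The mechanism is that, in suitable coordinates, a smooth obstacle becomes a re-entrant cone. The closest antecedent is Jerison's example~\cite{jerison}, presented also in~\cite{cgn}. It uses homogeneous hypergeometric solutions to show that harmonic functions on the Heisenberg group lose regularity at characteristic points, and our barriers adapt that idea. The comparison with exit times of enlarged domains follows~\cite{hr}, and graded meshes are a classical remedy for corner singularities. We know of no earlier result that identifies a curvature-dependent order or cost for an exit-time discretization.

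Section~\ref{sec:problem} defines the model, the methods and the exponent. Section~\ref{sec:est} proves the estimates near grazing states. Section~\ref{sec:limits} establishes the limits of distance-based refinement, and Section~\ref{sec:repair} gives the new mesh. Section~\ref{sec:results} evaluates the exponents for the parameters of~\cite{mt}.

\subsection{Notation}
For a function $f$ of the state, $f_t=f(\X_t)$ and $\bar f_n=f(\bX_n)$, where bars mark numerical quantities. The $L^q(\PP)$ norm is $\|\cdot\|_q$. Constants $c,C>0$ may depend on the model, the method and any fixed exponents. They do not depend on $h$, and they depend on the initial state only when written $c_\x,C_\x$. We write $f=h^{\alpha+o(1)}$ if $\log f/\log h\to\alpha$ as $h\downarrow0$. Throughout, $h$ is sufficiently small.

\section{PROBLEM FORMULATION}
\label{sec:problem}

Let $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ and $\sigma_v,\sigma_\omega>0$. The state $\X=(\boldsymbol P,\Theta)\in\mathbb R^2\times\mathbb R$ starts at $\x$ and solves
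\begin{equation}
\label{eq:sde}
d\boldsymbol P_t=\mathbf e(\Theta_t)\big(v(\X_t)\,dt+\sigma_v\,dW^1_t\big),\qquad
d\Theta_t=\omega(\X_t)\,dt+\sigma_\omega\,dW^2_t ,
\end{equation}
with independent Wiener processes $W^1,W^2$. With $L_1=\sigma_v\mathbf e(\theta)\cdot\nabla_{\mathbf p}$ and $L_2=\sigma_\omega\partial_\theta$, the space-time generator is
\[
\G=\partial_t+\tfrac12(L_1^2+L_2^2)+\frac{v}{\sigma_v}L_1+\frac{\omega}{\sigma_\omega}L_2 .
\]

\subsection{Standing regularity conditions}
\begin{enumerate}
\item The feedback $(v,\omega)$ is smooth, bounded with all its derivatives, and $2\pi$-periodic in $\theta$. This includes constant controls and the uncontrolled rollouts of path integral control.
\item The safe set is $D=G\times\mathbb R$, where $G\subset\mathbb R^2$ is bounded, open and connected, with $C^4$ boundary.
\end{enumerate}
Fix a $1$-Lipschitz function $r\in C_b^4(\mathbb R^2)$ that equals the signed distance to $\partial G$ near $\partial G$, is positive exactly on $G$, and is bounded away from zero off every neighborhood of $\partial G$. We regard $r$ as a function of the state and set $s=L_1r$. Then
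\begin{equation}
\label{eq:dr}
dr_t=s_t\,dW^1_t+(\G r)_t\,dt,\qquad |s|\le\sigma_v,\qquad |\G r|\le C .
\end{equation}
The \emph{grazing set} is $\Sigma=\{r=s=0\}$.

We use two classical facts. By the support theorem~\cite{sv}, $\X$ stays with positive probability in any uniform neighborhood of a path from $\x$ made of pauses, turns on the spot and straight segments, run at arbitrary speeds. Since $L_1,L_2,[L_1,L_2]$ span $\mathbb R^3$, the transition density with $\theta$ taken modulo $2\pi$ is jointly continuous for $t>0$~\cite{ks}.

\subsection{Numerical approximation}
A mesh is given by $t_0=0$ and $t_{n+1}=t_n+\Delta_n$, where $\Delta_n$ is a function of $(t_n,\bX_n)$. Starting from $\bX_0=\x$, a propagator computes $\bX_{n+1}$ from $\bX_n$, $\Delta_n$ and the increments of the Wiener path within the step. Fix an integer $J\ge1$ and a horizon $T>0$.

\begin{assumption}[Propagator of order $J/2$]
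\label{ass:prop}
For $J=1$ the propagator is EM. For $J\ge2$ it is any rule whose error after one step of length $\Delta\le1$ satisfies, uniformly in $\x$ and for all $q<\infty$,
\begin{equation}
\label{eq:local}
\|\bX_1-\X_\Delta\|_q\le C_q\Delta^{(J+1)/2},\qquad |\E(\bX_1-\X_\Delta)|\le C\Delta^{J/2+1}.
\end{equation}
\end{assumption}

This assumption and the standing conditions hold throughout. EM satisfies \eqref{eq:local} with $J=1$. For general $J$, so do exact sampling and the It\^o--Taylor scheme of order $J/2$~\cite[Ch.~5 and 10]{kp}.

For $J=2$, the Milstein scheme with Wiktorsson areas~\cite{wik} and truncation level $n_0\asymp\Delta^{-1/2}$, as used in~\cite{mt}, also qualifies. It replaces a conditionally Gaussian tail $\sqrt V Z$ by $\sqrt{V'}Z$, where $V'=\E[V\mid\Delta W]\ge c\Delta^2/n_0$. The difference $V-V'$ is a quadratic Gaussian polynomial of size $\Delta^2n_0^{-3/2}$. The area error is therefore centered and $O(\Delta/n_0)$ in every $L^q$.

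Let $\Err(t)=\max_{t_n\le t}|\X_{t_n}-\bX_n|$. If all steps begun by time $t\le T$ have length at most $H\le1$, then
\begin{equation}
\label{eq:state}
\|\Err(t)\|_q\le C_qH^{J/2}\sqrt t .
\end{equation}
This is the usual passage from local to global error~\cite{mil}. With $d_n=\X_{t_n}-\bX_n$, the increment $d_{n+1}-d_n$ has conditional mean $O(\Delta_n(|d_n|+H^{J/2}))$ and conditional $L^q$ norm $O(\sqrt{\Delta_n}(|d_n|+H^{J/2}))$. The event $\{t_{n+1}\le t\}$ is known at time $t_n$. For $q\ge2$, the Burkholder--Rosenthal inequality then gives $\E\Err(t)^q\le C\int_0^t\E\Err(u)^q\,du+C(H^Jt)^{q/2}$, and Gronwall's lemma gives \eqref{eq:state}.

The \emph{$J$-scale method} uses the mesh
\begin{equation}
\label{eq:mesh}
\Delta_n=h^j\quad\text{if }\ \delta_j<\bar r_n\le\delta_{j-1},\qquad j=1,\dots,J,
\end{equation}
where $\delta_0=\infty$, $\delta_J=-\infty$, and otherwise $\delta_j=K_j\sqrt{h^j\log(1/h)}$ with fixed $K_j\ge\sigma_v\sqrt{8J}$. The thresholds of~\cite{hr} for $J=2,3$ are of this form. We write $\ell=h^J$ for the smallest step.

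\subsection{Exit functionals and work}
As in~\cite{mt}, let $\tau_D=\inf\{t:r_t\le0\}$, $\tau=\tau_D\wedge T$ and $\nu_h=\inf\{t_n:\bar r_n\le0\}\wedge T$. The failure indicators $\Phi_T=\mathbf 1\{\tau_D<T\}$ and $\Phi_{T,h}=\mathbf 1\{\nu_h<T\}$ have means $p$ and $p_h$. The errors and the work, all functions of $(\x,h)$, are
\[
e_\tau=\E|\tau-\nu_h|,\qquad e^{\rm s}_\Phi=\E|\Phi_T-\Phi_{T,h}|,\qquad e^{\rm w}_\Phi=|p-p_h|,\qquad \Work=\E\,\#\{n:t_n<\nu_h\}.
\]
The work counts steps and does not charge for iterated integrals.

\subsection{The curvature exponent}
On $\partial G$ let $k=\operatorname{tr}\nabla^2r$, so that $k=1/\varrho$ on a circular obstacle of radius $\varrho$. The \emph{normalized curvature} of the workspace is
\[
\kappa_*=\frac{\sigma_v}{\sigma_\omega}\max\Big(0,\max_{\partial G}k\Big).
\]
For real $\kappa,\mu$ and $0\le\vt<\pi$, put
\begin{equation}
\label{eq:g}
\vt_\kappa=\frac\pi2+\arctan\kappa,\qquad
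g_\mu(\vt)={}_2F_1\Big(-\mu,\ \mu+\frac12;\ \frac34;\ \sin^2\frac\vt2\Big).
\end{equation}
Let $\lambda$ be the smallest positive $\mu$ with $g_\mu(\vt_{\kappa_*})=0$, and let $\bl=\min(\lambda,1/2)$.

\begin{lemma}
\label{lem:exp}
The exponent $\lambda$ exists. It is a continuous, strictly decreasing function of $\kappa_*$, equal to $1$ at $\kappa_*=0$ and tending to $1/4$ as $\kappa_*\to\infty$. If $-\lambda-\frac12<\mu<\lambda$, then $g_\mu>0$ on $[0,\vt_{\kappa_*}]$. If $\mu\notin[-\lambda-\frac12,\lambda]$, then $g_\mu$ changes sign in $(0,\vt_{\kappa_*})$.
\end{lemma}

\begin{proof}
In the variable $\vt$, the hypergeometric equation reads $\mathcal A_\mu g_\mu=0$, where
\begin{equation}
\label{eq:A}
\mathcal A_\mu g=\sqrt{\sin\vt}\,\big(\sqrt{\sin\vt}\,g'\big)'+\mu\big(\mu+\tfrac12\big)\sin\vt\;g .
\end{equation}
Since $g_\mu=g_{-\mu-1/2}$, we may take $\mu\ge-1/4$. Sturm comparison applies from the endpoint $0$, where the weighted Wronskians vanish. The function $g_{1/4}=\sqrt{\cos(\vt/2)}$ has no zero in $[0,\pi)$, so neither has $g_\mu$ for $\mu\le1/4$. For $1/4<\mu\le1$, Gauss's formula gives
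\[
g_\mu(\pi-)=\frac{\Gamma(3/4)\Gamma(1/4)}{\Gamma(3/4+\mu)\Gamma(1/4-\mu)}<0 .
\]
Hence $g_\mu$ has a first zero for all $\mu>1/4$. This zero is simple, continuous in $\mu$ and strictly decreasing. It tends to $\pi$ as $\mu\downarrow1/4$, and it equals $\pi/2$ at $\mu=1$ because $g_1=\cos\vt$.
\end{proof}

The \emph{critical curvature} $\kappa_c$ is the value of $\kappa_*$ for which $\lambda=1/2$. Numerically, $\kappa_c\approx1.32$.

\section{EXIT-EVENT ESTIMATES NEAR GRAZING STATES}
\label{sec:est}

This section reduces the generator near $\Sigma$ to an operator on a cone. It then derives the upper and lower estimates used in the rest of the paper.

\subsection{Reduction to a cone}
We allow the boundary to move slowly. A \emph{shift} is a $C^1$ function $\eps(t)$ with $|\eps|,|\eps'|\le\eps_0$ on $[0,T]$, where $\eps_0$ is small enough for the exponents in use. Given a shift, put
\[
\rho=r+\eps(t),\qquad N=\rho+s^2 .
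\]
We work on $\{\rho\ge0\}$. There $N$ is bounded, and small $N$ forces the state to be near $\Sigma$.

Let $a=L_1s$ and $b=|L_2s|$. On $\Sigma$ we have $a=\sigma_v^2k$ and $b=\sigma_v\sigma_\omega$. So near $\Sigma$ both are $C^2$, $b$ is bounded below, and $\kappa:=a/b\le\kappa_*+o(1)$. With $A=a^2+b^2$, define
\[
z=\frac{s^2}2,\qquad y=\frac{A\rho-az}{b},\qquad (y,z)=R(\cos\vt,\sin\vt).
\]
Then
\begin{equation}
\label{eq:cone}
\rho=A^{-1/2}R\sin(\vt_\kappa-\vt),\qquad R\asymp N .
\end{equation}
Thus $\{\rho\ge0\}$ is the cone $0\le\vt\le\vt_\kappa$, which is re-entrant when $\kappa>0$.

Freeze $a$ and $b$. The fields $s\partial_\rho+a\partial_s$ and $b\partial_s$ send $(y,z)$ to $s(b,a)$ and $s(-a,b)$, respectively. On functions of $(y,z)$, it follows that
\[
\tfrac12(s\partial_\rho+a\partial_s)^2+\tfrac12b^2\partial_s^2=A\Big(z\,(\partial_y^2+\partial_z^2)+\tfrac12\partial_z\Big).
\]
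This operator maps $R^\mu g(\vt)$ to $AR^{\mu-1}\mathcal A_\mu g$.

Now let $f=R^\mu g(\vt,\kappa)$ with $g$ smooth, viewed as a function of $(\rho,s,a,b)$. By the chain rule, $\G f$ differs from the frozen expression by $\eps'f_\rho$ and by bounded multiples of $sf_\rho$, $f_s$, $f_\alpha$, $f_{\alpha\alpha'}$, $sf_{\rho\alpha}$ and $f_{s\alpha}$, where $\alpha,\alpha'\in\{a,b\}$. The function $f$ is homogeneous of degree $\mu$ when $\rho$ has weight $1$ and $s$ has weight $1/2$. Therefore
\begin{equation}
\label{eq:frozen}
\G\big(R^\mu g\big)=AR^{\mu-1}\big[\mathcal A_\mu g+O(\sqrt N+|\eps'|)\big].
\end{equation}

\subsection{Barrier estimates}
Up to the first zero of $g_\mu$, define
\[
Q_\mu(\vt)=\int_0^\vt\frac{1}{g_\mu(u)^2\sqrt{\sin u}}\int_0^u\frac{g_\mu(w)}{\sqrt{\sin w}}\,dw\,du .
\]
This function is increasing, and the substitution $w=ut$ shows that it is smooth up to $0$. By \eqref{eq:A}, $\mathcal A_\mu(g_\mu Q_\mu)=1$. For $-\lambda-\frac12<\mu<\lambda$ and $i\in\{0,1\}$, set
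\[
U_{\mu,i}=R^\mu g_\mu(\vt)\big[i+Q_\mu(\vt_\kappa)-Q_\mu(\vt)\big].
\]
By Lemma~\ref{lem:exp}, \eqref{eq:cone} and \eqref{eq:frozen}, there is $\eta>0$ such that on $\{\rho\ge0,\ 0<N\le\eta\}$,
\begin{equation}
\label{eq:super}
\G U_{\mu,i}\le-cN^{\mu-1},\qquad 0\le U_{\mu,0}\le C\rho N^{\mu-1},\qquad U_{\mu,1}\asymp N^\mu .
\end{equation}

\begin{lemma}
\label{lem:bar}
Let $0<\mu<\bl$ and $0<m<\bl+\frac12$. For any shift and any initial state with $\rho_0>0$, let $\zeta=\inf\{t:\rho_t\le0\}\wedge T$. Then, for $t>0$ and $0<\delta\le1$,
\begin{gather}
\E\zeta\le C\rho_0N_0^{\mu-1},\qquad \PP(\zeta>t)\le C(N_0/t)^\mu, \label{eq:b1}\\
\E\Big[N_\zeta^{-m}+\int_0^\zeta N_u^{-m-1}du\Big]\le CN_0^{-m},\qquad \E[N_\zeta^{-m};\,\zeta>t]\le Ct^{-m}, \label{eq:b2}\\
\E\int_0^\zeta\mathbf 1\{\rho_u\le\delta\}\,du\le C\delta^{1+m}N_0^{-m}. \label{eq:b3}
\end{gather}
The constant does not depend on the shift and also serves for shorter horizons.
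\end{lemma}

\begin{proof}
Let $\chi(N)\in[0,1]$ be a smooth cutoff, equal to $1$ for $N\le\eta/2$ and to $0$ for $N\ge\eta$. All test functions below are nonnegative, so It\^o's formula applies with localization and Fatou's lemma.

For \eqref{eq:b1}, put $U=\chi U_{\mu,0}+(1-e^{-K\rho})/K$. The second term contributes $e^{-K\rho}(\G\rho-Ks^2/2)$ to $\G U$. Since $\G\rho$ is bounded, \eqref{eq:super} gives $\eta'>0$, independent of $K$, with $\G U\le-1$ for $N\le\eta'$. If $N\ge\eta'$ and $\rho\le1/K\le\eta'/2$, then $s^2\ge\eta'/2$. So for large $K$ we have $\G U\le-1$ on the whole strip $0<\rho\le1/K$. Both the mean time to leave the strip and the probability of leaving through $\rho=1/K$ are then at most $CU_0\le C\rho_0N_0^{\mu-1}$. As $\zeta\le T$, the first bound follows.

For the second bound it suffices to take $N_0<t\le\eta$. Stop $U_{\mu,1}$ at $\zeta$ or when $N$ reaches $t$. The latter happens first with probability at most $C(N_0/t)^\mu$. On the rest of $\{\zeta>t\}$, the stopped integral of $N^{\mu-1}$ is at least $t^\mu$. Its mean is at most $CN_0^\mu$, so Markov's inequality applies.

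For \eqref{eq:b2}, put $V=\chi U_{-m,1}+1$. Then $V\asymp N^{-m}$ and $\G V\le C-cV^{1+1/m}$, which gives the first bound. By Jensen's inequality, the bounded function $f(t)=\E[V_t;\zeta>t]$ satisfies
\[
f(t')\le f(t)+\int_t^{t'}\big(C-cf(u)^{1+1/m}\big)\,du,\qquad t<t'<T .
\]
For large $K$, the function $Kt^{-m}$ is a supersolution on $(0,T]$ that is infinite at $0$, so $f(t)\le Kt^{-m}$. Finally, $\E[V_\zeta;\zeta>t]\le f(t)+CT\le Ct^{-m}$ for $t<T$.

For \eqref{eq:b3}, put $w=\rho/\delta$, $\tilde N=N+\delta$ and $F=(1-e^{-w})/\tilde N$. We have $|L_j\tilde N|\le C|s|$, $|\G\tilde N|\le C$ and $s^2=\tilde N-\delta(1+w)$. Hence, using Young's inequality in the last step,
\[
\G F\le e^{-w}\Big(-\frac{s^2}{2\delta^2\tilde N}+\frac{C}{\delta\tilde N}\Big)+\frac C{\tilde N^2}
\le-\frac{e^{-w}}{2\delta^2}+\frac{C(1+w)e^{-w}}{\delta\tilde N}+\frac C{\tilde N^2}
\le-\frac{e^{-w}}{4\delta^2}+\frac{C}{\tilde N^2}.
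\]
Thus $\E\int_0^\zeta e^{-w}du\le C\delta^2\big(\tilde N_0^{-1}+\E\int_0^\zeta\tilde N^{-2}du\big)$. Now use $\tilde N^{-1}\le\delta^{m-1}N^{-m}$, $\tilde N^{-2}\le\delta^{m-1}N^{-m-1}$ and \eqref{eq:b2}.
\end{proof}

\subsection{Crossing a boundary layer}
Let $\eps$ be a shift that is positive and nondecreasing on $[0,\infty)$. With $\inf\emptyset=\infty$, define
\[
\tau^-=\inf\{t\le T:r_t\le\eps(t)\},\qquad \tau^+=\inf\{t\le T:r_t\le-\eps(t)\},\qquad
\gamma(\x)=\E[\tau^+\wedge T-\tau^-\wedge T].
\]

\begin{lemma}
\label{lem:layer}
Let $\frac14<\mu<\bl$, $\x\in D$ and $t_*>0$. Then
\begin{equation}
\label{eq:gamma}
\gamma(\x)\le C\eps(t_*)\big(\eps(0)+s_0^2\big)^{\mu-1}+C\sum_{t\in\{t_*,2t_*,4t_*,\dots\},\ t<T}\eps(2t)\,t^{\mu-1}.
\end{equation}
For a constant shift,
\begin{equation}
\label{eq:gammac}
\gamma(\x)\le C\eps\,|r(\x)-\eps|^{\mu-1}.
\end{equation}
If $\tau^-\wedge T\le\nu_h<\tau^+$ outside an event of probability $\beta$, then $e_\tau$, $e_\Phi^{\rm s}$ and $e_\Phi^{\rm w}$ are at most $C(\gamma(\x)+\eps(T)+\beta)$.
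\end{lemma}

\begin{proof}
At time $\tau^-$ we have $\eps<r+\eps\le2\eps$. The strong Markov property and \eqref{eq:b1} give
\[
\gamma(\x)\le C\,\E\big[\eps(\tau^-)\big(\eps(\tau^-)+s_{\tau^-}^2\big)^{\mu-1};\ \tau^-<T\big].
\]
If $\tau^-=0$, this proves \eqref{eq:gamma} and \eqref{eq:gammac}. Otherwise apply \eqref{eq:b2} with the shift $-\eps$ and $m=1-\mu$. This is allowed because $1-\mu<\frac34<\bl+\frac12$. Here $N_0=r_0-\eps(0)+s_0^2$ and $N_{\tau^-}=s_{\tau^-}^2$. The first bound in \eqref{eq:b2} yields \eqref{eq:gammac}. It also shows that $\{\tau^-\le t_*\}$ contributes at most $C\eps(t_*)\max(\eps(0),s_0^2)^{\mu-1}$. The second bound handles each event $\{t<\tau^-\le2t\}$, which proves \eqref{eq:gamma}.

Suppose that $\tau^-\wedge T\le\nu_h<\tau^+$. Then $|\tau-\nu_h|\le\tau^+\wedge T-\tau^-\wedge T$, and the indicators can differ only if $\tau^-<T<\tau^+$. The part of this event with $\tau^-\le T/2$ has probability at most $2\gamma(\x)/T$.

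For the remaining part, let hats refer to the constant shift $\eps(T)$. For every $u\in[T/4,T/2]$, the path restarted at time $u$ begins in $D$ and satisfies $\hat\tau^-<T-u<\hat\tau^+$. The density of $\X_u$ on $D_0=G\times[0,2\pi)$ is bounded uniformly in $\x$ and $u$. Averaging over $u$ bounds the probability by
\[
C\int_{D_0}\int_0^T\PP_{\x'}(\hat\tau^-<t<\hat\tau^+)\,dt\,d\x'=C\int_{D_0}\hat\gamma(\x')\,d\x'\le C\eps(T),
\]
where the last step uses \eqref{eq:gammac} and $\mu>0$.
\end{proof}

\subsection{Lower bounds on survival}
Here the shift is zero. Suppose that $\lambda<1/2$, and fix $\x_*\in\Sigma$ with $\kappa(\x_*)=\kappa_*$. Let $\mu\notin[-\lambda-\frac12,\lambda]$. Continue $g_\mu Q_\mu$ to a solution $H_\mu$ of the linear equation $\mathcal A_\mu H_\mu=1$ on $[0,\pi)$. By Lemma~\ref{lem:exp}, for small $\iota>0$ the function $g_\mu+\iota H_\mu$ has a first zero $\vt'\in(0,\vt_{\kappa_*})$. Put
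\[
S_\mu=R^\mu(g_\mu+\iota H_\mu)(\vt),\qquad \mathcal C=\{|\x-\x_*|<\eta,\ R>0,\ \vt<\vt'\}.
\]
For small $\eta$, \eqref{eq:cone} and \eqref{eq:frozen} give
\begin{equation}
\label{eq:sub}
\G S_\mu\ge cR^{\mu-1},\qquad 0<S_\mu\le CR^\mu,\qquad r\asymp R\qquad\text{on }\mathcal C .
\end{equation}
Choose $c_0>0$ so that, for all small $u$, we have $\vt\le\vt'/2$ on
\[
\mathcal B(u)=\{u/2<r<2u,\ s^2<c_0u,\ |\x-\x_*|<u^{1/3}\}.
\]

\begin{lemma}
\label{lem:surv}
For the $J$-scale method, let $\pi_h(\x)=\PP_\x(\nu_h=T)$.
\begin{enumerate}
\item[(a)] Fix $s_*>0$. If $|s(\x)|\ge s_*$ and $\ell^{1/2}\le r(\x)\le\ell^{1/4}$, then $\pi_h(\x)\ge c\sqrt\ell$.
\item[(b)] Let $\lambda<\mu<1/2$. For small $u$ and $\x\in\mathcal B(u)$, we have $\PP_\x(\tau_D\ge T)\ge cu^\mu$. There is a constant $M$ such that also $\pi_h(\x)\ge cu^\mu$ when $u\ge M\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we construct an open set $\mathcal O\subset D$ containing $\x$, a constant $r_*>0$ and a function $\Psi$ with the following properties. On $\mathcal O$ we have $\G\Psi\ge0$ and $0\le\Psi\le Cr^\mu$, where $\mu=1$ in case (a). On $\partial\mathcal O$, either $\Psi=0$ or $r\ge r_*$.

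In case (a), take $f=r-|\cdot-\x|^2$, $\Psi=e^{Kf}-1$ and $\mathcal O=\{f>0,\ r<r_*\}$. For small $r_*$ we have $|L_1f|\ge s_*/2$ on $\mathcal O$, so $\G\Psi\ge0$ for large $K$. Also $\Psi(\x)\ge K\sqrt\ell$.

In case (b), take $\Psi=S_\mu-|\cdot-\x_*|^2$ and $\mathcal O=\mathcal C\cap\{\Psi>0\}$. Since $\mu<1$, \eqref{eq:sub} gives $\G\Psi\ge0$ for small $\eta$. A boundary point with $\Psi>0$ lies at distance $\eta$ from $\x_*$, so it has $r^\mu\ge c\eta^2$. Also $\Psi(\x)\ge cu^\mu-u^{2/3}\ge cu^\mu/2$.

Let $\zeta\le\tau$ be the minimum of $\nu_h$ and the exit time of $\X$ from $\mathcal O$. Then $\Psi(\x)\le\E\Psi(\X_\zeta)$, and we split this expectation into three parts.
\begin{itemize}
\item If $\zeta=\nu_h<T$, the numerical state is outside $D$, so $r_\zeta\le\Err(\tau)$.
\item The event $\zeta=\nu_h=T$ has probability at most $\pi_h(\x)$.
\item If $\zeta<\nu_h$, then $\Psi(\X_\zeta)=0$ unless $r_\zeta\ge r_*$. In that case, the support theorem and compactness show that $r$ stays above $r_*/2$ until $T$ with conditional probability at least $c$. Then either $\nu_h=T$ or $\Err(T)\ge r_*/2$, and the latter has probability $O(\ell)$ by \eqref{eq:state}.
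\end{itemize}
Altogether,
\begin{equation}
\label{eq:survkey}
c\,\Psi(\x)\le\pi_h(\x)+\E\,\Err(\tau)^\mu+\ell .
\end{equation}
The same argument with $T$ in place of $\nu_h$ gives $c\Psi(\x)\le\PP_\x(\tau_D\ge T)$.

It remains to absorb the error terms in \eqref{eq:survkey}. We use \eqref{eq:b1} with the exponent $1/4<\bl$. In case (a), $\E\tau\le Cr(\x)^{1/4}\to0$. For every $t\le T$, \eqref{eq:state} gives $\E\Err(\tau)\le C\sqrt\ell\,(\sqrt t+\PP(\tau>t)^{1/2})$. Hence $\E\Err(\tau)=o(\sqrt\ell)$, uniformly in $\x$.

In case (b), $\PP(\tau>2^iu)\le C2^{-i/4}$. A dyadic decomposition in $\tau$, H\"older's inequality and \eqref{eq:state} give
\[
\E\,\Err(\tau)^\mu\le C\sum_{i\ge0}(\ell\,2^iu)^{\mu/2}\,2^{-i(1-\mu/q)/4}\le C(\ell u)^{\mu/2}\le CM^{-\mu/2}u^\mu .
\]
The series converges for large $q$ because $\mu<1/2$. Since also $\ell\le u^\mu/M$, a large $M$ completes the proof.
\end{proof}

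\section{LIMITS OF DISTANCE-BASED REFINEMENT}
\label{sec:limits}

We first record how closely the $J$-scale method follows the exact path. Let $\Lambda=h^{-\xi}$ with $0<\xi<1/4$. Uniformly in $\x$, the following bounds hold on an event $\Omega_h$ of probability $1-O(\ell)$:
\begin{align}
\Err(t)&\le\Lambda\sqrt{\ell(t+\ell)} &&\text{for } t\le T, \label{eq:g1}\\
|r_t-r_u|&\le\Lambda\sqrt{\ell(s_0^2+t+\ell)} &&\text{for } 0\le t-u\le\ell,\ t\le T, \label{eq:g2}\\
|r_t-\bar r_n|&\le0.9\,\delta_j,\ \text{ hence }\ r_t>0.1\,\delta_j &&\text{during each step with } t_n<T,\ \Delta_n=h^j,\ j<J. \label{eq:g3}
\end{align}
For \eqref{eq:g1}, apply \eqref{eq:state} at dyadic times. For \eqref{eq:g2}, apply the Burkholder--Davis--Gundy inequality to \eqref{eq:dr} on the intervals $[i\ell,(i+2)\ell]$, using $\|s_t\|_q\le C(|s_0|+\sqrt t)$. In both cases, finish with Markov's inequality for large $q$ and a union bound.

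For \eqref{eq:g3}, the exponential martingale inequality shows that the martingale part of $r$ moves by more than $0.75\,\delta_j$ in such a step with probability at most $2h^{9J/4}$. There are $O(h^{-J})$ steps. The drift and the error \eqref{eq:g1} are $o(\delta_j)$.

\subsection{Worst-case order}

\begin{theorem}[Worst-case order]
\label{thm:worst}
For the $J$-scale method, each of the quantities
\[
\sup_{\x\in D}e_\tau,\qquad \sup_{\x\in D}e_\Phi^{\rm s},\qquad \sup_{\x\in D}e_\Phi^{\rm w},\qquad \sup_{\x\in D}\,(p-p_h)
\]
equals $h^{J\bl+o(1)}$. The order is $J/2$ if $\kappa_*\le\kappa_c$, is strictly smaller otherwise, and tends to $J/4$ as $\kappa_*\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $t_*=s_0^2+\Lambda^4\ell$ and $\eps(t)=3\Lambda\sqrt{\ell(t+t_*)}$. This is a shift for small $h$, since $\eps'\le3/(2\Lambda)$ and $\eps(T)\le C\Lambda\sqrt\ell$.

Work on $\Omega_h$. If $\nu_h<T$, then $r_{\nu_h}\le\Err(\nu_h)\le\eps(\nu_h)$. Every $t\le\nu_h$ lies in a step with $\bar r_n>0$. If that step is longer than $\ell$, then $r_t>0$ by \eqref{eq:g3}. Otherwise $r_t\ge-\frac23\eps(t)$ by \eqref{eq:g1} and \eqref{eq:g2}. Therefore
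\begin{equation}
\label{eq:sandwich}
\tau^-\wedge T\le\nu_h<\tau^+\qquad\text{on }\Omega_h .
\end{equation}

Let $\frac14<\mu<\bl$. The sum in \eqref{eq:gamma} is at most $C\Lambda\sqrt\ell\,t_*^{\mu-1/2}\le C\Lambda\ell^\mu$. If $s_0^2\le\Lambda^4\ell$, the first term is at most $C\eps(0)^\mu\le C(\Lambda^3\ell)^\mu$. Otherwise it is at most $C\Lambda\sqrt\ell\,|s_0|^{2\mu-1}\le C\Lambda\ell^\mu$. By Lemma~\ref{lem:layer}, all the errors are at most $C\Lambda^2\ell^\mu$. Let $\xi\downarrow0$ and $\mu\uparrow\bl$.

\emph{Lower bound.} We choose $\x$ with $r(\x)=\ell^4$. The first step then has length $\ell$, and $\E\tau\le C\ell$ by \eqref{eq:b1} with exponent $1/4$. Hence
\[
p-p_h\ge\pi_h(\x)-C\ell,\qquad e_\tau\ge T\pi_h(\x)-C\ell .
\]
The numerical states form a time-homogeneous Markov chain, so $\pi_h(\x)\ge\E\pi_h(\bX_1)$.

If $\lambda\ge1/2$, take the heading normal to the boundary. Then $\bar r_1/\sqrt\ell$ converges in law to $\sigma_vW_1^1$, and $|\bar s_1|\to\sigma_v$ in probability. Lemma~\ref{lem:surv}(a) gives $\pi_h(\x)\ge c\sqrt\ell$.

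If $\lambda<1/2$, obtain $\x$ from $\x_*$ by moving the position along the normal, so that $s(\x)=0$. Evaluate $a$ and $b$ at $\x_*$, where both are positive. Then $(\bar r_1/\ell,\ \bar s_1/\sqrt\ell)$ converges in law to
\[
\Big(\frac a2(W^1_1)^2+\mathbf 1\{J\ge2\}\,b\int_0^1W^2_t\,dW^1_t,\ \ aW^1_1+bW^2_1\Big).
\]
For EM this is Taylor's formula. For $J\ge2$, \eqref{eq:local} lets us replace $\bX_1$ by $\X_\ell$, and the limit follows from \eqref{eq:dr}, $\G r=a/2+O(|s|)$ and Brownian scaling. The triple $(W_1^1,W_1^2,\int_0^1W^2dW^1)$ has full support, so in both cases $(M,0)$ lies in the support of the limit. Hence $\PP(\bX_1\in\mathcal B(M\ell))\ge c$. Lemma~\ref{lem:surv}(b) gives $\pi_h(\x)\ge c\ell^\mu$ for every $\mu\in(\lambda,1/2)$.
\end{proof}

\subsection{Work from a fixed initial state}
The initial states in the last proof approach the boundary as $h\downarrow0$. The curvature also affects every fixed initial state, through the number of steps.

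\begin{theorem}[Accuracy and work]
\label{thm:work}
For the $J$-scale method and every fixed $\x\in D$,
\[
e_\tau=h^{J/2+o(1)},\qquad e_\Phi^{\rm s}=h^{J/2+o(1)},\qquad
\Work=h^{-1-(J-1)(1-2\bl)/4+o(1)} .
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Relation \eqref{eq:sandwich} remains true for the larger, constant shift $\eps(T)\le C\Lambda\sqrt\ell$. Lemma~\ref{lem:layer} with \eqref{eq:gammac} then bounds the errors by $C_\x\Lambda\sqrt\ell$.

There are at most $T/h+1$ steps of length $h$, and the complement of $\Omega_h$ contributes $O(1)$ to $\Work$. Let $1\le j<J$. On $\Omega_h$ and up to time $\nu_h$, we have $r_t>-\delta_j$, and $r_t\le2\delta_j$ during every step of length $h^{j+1}$. Apply \eqref{eq:b3} with the constant shift $\delta_j$, with $\delta=3\delta_j$, and with $m=\mu+\frac12$ for $0<\mu<\bl$. The expected number of such steps on $\Omega_h$ is at most
\[
1+C_\x h^{-j-1}\delta_j^{\mu+3/2}=h^{-1-j(1-2\mu)/4+o(1)} .
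\]
The largest term is $j=J-1$. Let $\mu\uparrow\bl$.

\emph{Lower bound on the work.} Always $\Work\ge\E\nu_h/h\ge c_\x/h$. So we may assume $J\ge2$ and $\lambda<1/2$. Fix $m\in(\lambda+\frac12,1)$. Take $S_{-m}$ and $\mathcal C$ as in \eqref{eq:sub}, with $\eta^2<T/3$ and with $\eta$ so small that \eqref{eq:super} holds on $\mathcal C$ for the degree $\frac12-m$. Put
\[
\psi=\eta^2-|\cdot-\x_*|^2-t,\qquad \Psi=\psi S_{-m}-KU_{1/2-m,\,1}.
\]
On $\mathcal C\cap\{\psi>0\}$ we have $\psi\,\G S_{-m}\ge0$ and $|L_jS_{-m}|\le CR^{-m-1/2}$. Thus $\G(\psi S_{-m})\ge-CR^{-m-1/2}$, and \eqref{eq:super} gives $\G\Psi\ge0$ for large $K$.

Moreover, $\Psi\le CR^{-m}$, and $\Psi\le0$ where $\psi=0$ or $\vt=\vt'$. At $t=0$, $\Psi$ tends to $+\infty$ as the state approaches $\x_*$ with $s=0$ and $r>0$. So $\Psi\ge1$ at $t=0$ on some open ball $B$ with closure in $\mathcal C$. By optional stopping, for small $\delta$, a path started in $B$ reaches $\{R=\delta\}$ within time $\eta^2$, without leaving $\mathcal C$, with probability at least $c\delta^m$.

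At that moment $r\asymp\delta$ and $s^2\le2\delta$. By \eqref{eq:dr}, the oscillation of $r$ over the next $c_1\delta$ time units has $L^2$ norm at most $C\sqrt{c_1}\,\delta$ for $c_1\le1$. For small $c_1$, it follows that $r$ changes by at most a factor $2$ over this interval with probability at least $1/2$. Take $\delta=c_2\delta_{J-1}$, with $c_2$ so small that $r<0.1\,\delta_{J-1}$ then holds on the whole interval.

Since $G$ is connected, the support theorem shows that, with probability $c_\x>0$, the path from $\x$ keeps $r\ge c_\x$ on $[0,T/3]$ and has $\X_{T/3}\in B$. Concatenate the three events and intersect with $\Omega_h$. Since $\ell=o(\delta^m)$, the result has probability at least $c_\x\delta^m$. On it, $r\ge c\delta>\Err(T)$ up to the end of the interval, so the numerical path has not exited. By \eqref{eq:g3}, every step that meets the interval has length $\ell$. Hence
\[
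\Work\ge c_\x\,\delta^{m+1}/\ell\ge c_\x\,h^{(J-1)(m+1)/2-J}.
\]
Letting $m\downarrow\lambda+\frac12$ gives the claimed exponent.

\emph{Lower bound on the errors.} By the support theorem, there is $s_*>0$ such that $\{\tau_D<T/3,\ |s_{\tau_D}|>3s_*\}$ has probability $p_0>0$. Let $\zeta$ be the first time that $r=3K\sqrt\ell$. As $h\downarrow0$, $\zeta$ increases to $\tau_D$. For a large constant $K$ and small $h$, the following therefore hold together with probability at least $p_0/2$: the event $\Omega_h$ occurs, $\zeta<T/3$, $|s_\zeta|>3s_*$, $\Err(T)\le K\sqrt\ell$, and $\sup_{u\le\ell}|\X_{\zeta+u}-\X_\zeta|\le K\sqrt\ell$.

By \eqref{eq:g3}, $\zeta$ then lies in a step of length $\ell$. The right endpoint $t_n$ of that step satisfies
\[
t_n<\nu_h\wedge\tfrac T2,\qquad r_{t_n}\le4K\sqrt\ell,\qquad |\X_{t_n}-\bX_n|\le K\sqrt\ell,\qquad |s_{t_n}|\ge2s_* .
\]
Condition on the past at the first mesh time with these four properties. The next step has length $\ell$. Put $Y_t=s_{t_n}(W^1_t-W^1_{t_n})$. Up to errors of order $\ell$ in $L^2$, we have $r_t=r_{t_n}+Y_t$ uniformly over the step, and $\bar r_{n+1}=\bar r_n+Y_{t_{n+1}}$.

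With probability at least $c_\x$, the process $Y$ falls below $-5K\sqrt\ell$ and ends the step in $[2\sqrt\ell,3\sqrt\ell]$. So with probability at least $c_\x/2$, the exact path exits during the step and $\bX_{n+1}$ satisfies the hypotheses of Lemma~\ref{lem:surv}(a). It follows that $\PP(\tau_D\le T/2+\ell,\ \nu_h=T)\ge c_\x\sqrt\ell$, which bounds both errors from below.
\end{proof}

\begin{corollary}[Order barrier]
\label{cor:barrier}
For the $J$-scale method and every fixed $\x\in D$, both strong errors equal $\Work^{-\alpha_J+o(1)}$, where
\[
\alpha_J=\frac{2J}{4+(J-1)(1-2\bl)} .
\]
If $\kappa_*\le\kappa_c$, then $\alpha_J=J/2$ is unbounded. If $\kappa_*>\kappa_c$, then $\alpha_J$ increases to the finite limit $2/(1-2\lambda)$.
\end{corollary}

Exact sampling satisfies Assumption~\ref{ass:prop} for every $J\ge2$. The barrier is therefore a property of the mesh \eqref{eq:mesh}.

\subsection{Corrected exit tests}
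One might hope to recover the worst-case order with a boundary shift~\cite{gm10} or a bridge correction~\cite{gobet}. For strong errors, the next result rules this out. Like the lower bound of Clark and Cameron~\cite{cc}, it depends only on what the estimator observes.

Fix an integer $n\geq0$. Let $\mathcal H_\ell$ be the $\sigma$-field generated by
\begin{itemize}
\item the whole path $W^2$ and an independent random seed,
\item the exact state $\X_\ell$ and all increments of $W^1$ after time $\ell$,
\item $n$ integrals $\int_0^\ell f_i\,dW^1$, where $f_i\in L^2[0,\ell]$ may depend measurably on $\x$, $\ell$, $W^2$ and the seed.
\end{itemize}
For constant controls, the coefficients of \eqref{eq:sde} depend only on $\theta$. In an It\^o--Taylor step, $dW^1$ then occurs only as the outermost integrator. So for suitable $n$, $\mathcal H_\ell$ contains the data of any fixed-order It\^o--Taylor scheme with first step $\ell$, and every correction computed from those data.

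\begin{theorem}[Lower bound for all exit tests]
\label{thm:info}
Let $v,\omega$ be constant and $\lambda<\mu<1/2$. There is $c>0$, depending on $n$ but not on the $f_i$, with the following property. For every small $\ell$ there is $\x\in D$ such that all $\mathcal H_\ell$-measurable real random variables $\hat\Phi$ and $\hat\tau$ satisfy
\[
\E|\hat\Phi-\Phi_T|\ge c\ell^\mu,\qquad \E|\hat\tau-\tau|\ge c\ell^\mu .
\]
\end{theorem}

\begin{proof}
Let $\mathbf n=\nabla r(\x_*)$. Obtain $\x$ from $\x_*$ by moving the position by $u\mathbf n$, where $u=M'\ell$. The suprema over $[0,\ell]$ of $|r_t-u|/\ell$, $|s_t|/\sqrt\ell$ and $|\X_t-\x|/\sqrt\ell$ are bounded in $L^2$, independently of $M'$. Fix $M'$ so large that, for small $\ell$, the event $E_1=\{\X_t\in\mathcal B(u)\text{ for all }t\le\ell\}$ has probability at least $3/4$.

Divide $[0,\ell]$ into $n+1$ equal blocks, and each block into two halves. On a half $I$, the matrix $\int_I\mathbf e(\Theta_t)\mathbf e(\Theta_t)^\top dt$ has trace $|I|$ and determinant
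\[
\frac12\int_I\int_I\sin^2(\Theta_t-\Theta_{t'})\,dt\,dt' .
\]
Divided by $\ell^3$, this determinant converges in law to a positive random variable. Hence there is an event $E_2$ of probability at least $7/8$, determined by $W^2$ on $[0,\ell]$, on which all these matrices have smallest eigenvalue at least $c\ell^2$.

On $E_2$, let $\phi_i$ be the function of least $L^2$ norm, supported on block $i$, for which $\sigma_v\int\mathbf e(\Theta_t)\phi_i(t)\,dt$ equals $-4u\mathbf n$ over the first half and $4u\mathbf n$ over the second. Then $\|\phi_i\|_{L^2}\le C$. Put $\phi_i=0$ off $E_2$. Given $W^2$, the integrals $\int\phi_i\,dW^1$ are Gaussian, so they are all bounded by a constant on an event $E_3$ of probability at least $7/8$. The event $E_1\cap E_2\cap E_3$ is determined by time $\ell$ and has probability at least $1/2$. By Lemma~\ref{lem:surv}(b),
\[
E=E_1\cap E_2\cap E_3\cap\{\tau_D\ge T\}\qquad\text{satisfies}\qquad\PP(E)\ge c\ell^\mu .
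\]

By counting dimensions, choose measurably $\phi=\sum_ic_i\phi_i$ orthogonal to $f_1,\dots,f_n$, with $\max_i|c_i|=c_{i_0}=1$ for some $i_0$. Replace $W^1$ by $W^1+\int_0^\cdot\phi\,dt$. The heading is unchanged and each block produces zero net displacement, so all generators of $\mathcal H_\ell$ are unchanged. At the midpoint of block $i_0$, the position moves by $-4u\mathbf n$. On $E$ we have $r<2u$ and $\nabla r=\mathbf n+o(1)$ there, so the new path exits before time $\ell$.

Apply the Cameron--Martin formula given $W^2$ and the seed. The density $\exp(-\int\phi\,dW^1-\frac12\|\phi\|_{L^2}^2)$ is at least $c$ on $E$. Thus every $B\in\mathcal H_\ell$ satisfies $\PP(B,\tau_D\le\ell)\ge c\,\PP(B\cap E)$, and so
\[
\PP(B,\ \tau_D\le\ell)+\PP(B^c,\ \tau_D\ge T)\ge c\,\PP(E)\ge c\ell^\mu .
\]
Take $B=\{\hat\Phi\le1/2\}$ and $B=\{\hat\tau\ge T/2\}$.
\end{proof}

\section{A HEADING-AWARE ADAPTIVE METHOD}
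\label{sec:repair}

The lower bounds reveal two defects of the mesh \eqref{eq:mesh}. Its first steps are too long for a grazing initial state. Later, it treats $r^2$ as the time needed to reach the boundary, whereas that time is of order $r^2/(r+s^2)$. To correct both, put $t_*=h^{2J}$ and
\begin{equation}
\label{eq:newmesh}
\hat r_n=|\bar r_n|+h^{J/2}(t_n+t_*),\qquad
\Delta_n=h\min\Big\{t_n+t_*,\ \frac{\hat r_n^2}{\hat r_n+\bar s_n^2}\Big\}.
\end{equation}
This rule requires no knowledge of the curvature or of $\lambda$.

\begin{theorem}[Recovery of the elliptic exponents]
\label{thm:repair}
With the mesh \eqref{eq:newmesh}, for every $\xi>0$,
\[
\sup_{\x\in D}\big(e_\tau+e_\Phi^{\rm s}+e_\Phi^{\rm w}\big)\le C_\xi h^{J/2-\xi},\qquad
\sup_{\x\in D}\Work\le C_\xi h^{-1-\xi}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda=h^{-\xi}$ with $\xi<1/4$, and let $\eps_1(t)=h^{J/2}(t+t_*)$. Steps begun by time $t$ have length at most $h(t+t_*)$, so \eqref{eq:state} gives $\|\Err(t)\|_q\le C\eps_1(t)$. All steps are bounded below by a fixed power of $h$. Moment bounds and a union bound therefore give, outside an event whose probability is smaller than any power of $h$,
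\[
\Err(t_n)\le\Lambda\eps_1(t_n),\qquad |s_t-s_{t_n}|\le\Lambda\sqrt{\Delta_n},\qquad |r_t-r_{t_n}|\le\Lambda\big(|s_{t_n}|\sqrt{\Delta_n}+\Delta_n\big)
\]
for all $t_n<T$ and $t\in[t_n,t_{n+1}]$. The exceptional event is negligible for both error and work, and we argue on its complement.

By \eqref{eq:newmesh}, $\Delta_n\le h\hat r_n$ and $(|\bar s_n|+\sqrt{\hat r_n})\sqrt{\Delta_n}\le\sqrt{2h}\,\hat r_n$. Also $\Lambda\eps_1(t_n)=o(\sqrt{\hat r_n})$. Hence $|s_t-\bar s_n|\le\sqrt{\hat r_n}$ and $|r_t-r_{t_n}|\le\hat r_n/2$. Take the shift $\eps=4\Lambda\eps_1$. If $t_n<\nu_h$, then $\bar r_n>0$, and these bounds give
\begin{equation}
\label{eq:rho}
\eps(t)/2\le\rho_t\le C\Lambda\hat r_n,\qquad t\in[t_n,t_{n+1}\wedge T].
\end{equation}
Thus $\nu_h<\tau^+$. The bound on $\Err$, valid at all mesh times before $T$, gives $\nu_h\ge\tau^-\wedge T$.

In \eqref{eq:gamma}, the first term is at most $C\eps(0)^\mu\le Ct_*^{1/4}=Ch^{J/2}$. The sum is at most $C\Lambda h^{J/2}\sum t^\mu\le C\Lambda h^{J/2}$. Lemma~\ref{lem:layer} now gives the error bound.

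For the work, \eqref{eq:rho} and $\bar s_n^2\le2s_t^2+2\hat r_n$ show that, during a step begun before $\nu_h$,
\[
\frac h{\Delta_n}\le\frac2{t+t_*}+C\Lambda^2\frac{N_t}{\rho_t^2}.
\]
The number of steps is at most $1$ plus the integral of $1/\Delta_n$ over $[0,\nu_h]$. Let $\zeta'=\inf\{t:\rho_t\le\eps(0)/4\}\wedge T$, so that $\nu_h\le\zeta'$. By Young's inequality,
\[
\G\log\rho\le-\frac{N}{2\rho^2}+\frac C\rho\le-\frac N{4\rho^2}+\frac CN .
\]
It\^o's formula and \eqref{eq:b2}, with any small $m>0$, give
\[
\E\int_0^{\zeta'}\frac{N_t}{\rho_t^2}\,dt\le C\log\frac1h+C\,\E\int_0^{\zeta'}N_t^{-1-m}dt\le C\log\frac1h+C\eps(0)^{-m}.
\]
Since $\eps(0)\ge h^{5J/2}$, we obtain $\Work\le C\Lambda^2h^{-1-5Jm/2}$. Both $m$ and $\xi$ can be taken arbitrarily small.
\end{proof}

\section{RESULTS FOR THE BENCHMARK PARAMETERS}
\label{sec:results}

Model~A of~\cite{mt} has $\sigma_v=0.35$ and $\sigma_\omega=0.80$. A circular obstacle is then supercritical when its radius is below $\sigma_v/(\sigma_\omega\kappa_c)\approx0.33$. The closed-loop experiment of~\cite{mt} rounds its corners with radius $0.05$. A workspace whose sharpest obstacle has this radius has $\kappa_*=8.75$, and solving $g_\lambda(\vt_{\kappa_*})=0$ gives $\lambda\approx0.318$. Table~\ref{tab:rates} lists the resulting exponents. The barrier of Corollary~\ref{cor:barrier} is about $5.5$. These numbers are evaluations of the formulas, and no simulation is involved.

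\begin{table}[ht]
\centering
\caption{Exponents for $\sigma_v=0.35$, $\sigma_\omega=0.80$ and smallest obstacle radius $0.05$.}
\label{tab:rates}
\begin{tabular}{@{}lcccc@{}}
\toprule
& General $J$ & $J=1$ & $J=2$ & $J=3$\\
\midrule
Mesh \eqref{eq:mesh}: strong order at a fixed state & $J/2$ & $0.5$ & $1$ & $1.5$\\
Mesh \eqref{eq:mesh}: worst-case order & $J\bl$ & $0.32$ & $0.64$ & $0.95$\\
Mesh \eqref{eq:mesh}: work exponent at a fixed state & $1+(J-1)(1-2\bl)/4$ & $1$ & $1.09$ & $1.18$\\
Mesh \eqref{eq:newmesh}: guaranteed worst-case order & $J/2$ & $0.5$ & $1$ & $1.5$\\
Mesh \eqref{eq:newmesh}: work exponent & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The first row agrees with the exit-time slopes $0.48$ and $0.93$ fitted in~\cite{mt} for EM and adaptive Milstein. By Theorem~\ref{thm:work}, the asymptotic slope at one initial state does not depend on the curvature, so such a test does not reveal the barrier. Our results do not contradict the theorems of \cite{hr,mt}, which assume ellipticity. The rounded rectangles of~\cite{mt} are not $C^4$, so Table~\ref{tab:rates} refers to a $C^4$ workspace with the same largest curvature.
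\end{remark}

\section{CONCLUSION}
For the stochastic unicycle with smooth bounded feedback in a bounded, connected $C^4$ workspace, one exponent determines both the worst-case order and the cost of distance-based refinement. Up to the critical curvature, the elliptic exponents persist. Beyond it, the worst-case order falls toward half its elliptic value, and the HR hierarchy has bounded order per unit work. A heading-aware mesh that is graded in time removes both losses. Open questions include the logarithmic factors at $\kappa_c$, the weak order of corrected exit tests, and the lifted-actuator model of~\cite{mt}, whose entire boundary is characteristic.

\end{document}
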